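# Exponential Lower Bounds for Conflict Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conflict resolution algorithm of Korovin, Tsiskaridze and Voronkov solves systems of linear inequalities. It leaves three choices to heuristics: the variable order, the conflict to resolve, and the value to assign. We prove two lower bounds for the algorithm with a static order and no restarts, started from the zero assignment. With the maximal overlap rule of its original implementation, there are systems on which it is exponential for *every* variable order and *every* choice of values. With conflicts and values both chosen freely, there are systems on which *every* run is exponential, for all but an exponentially small fraction of the orders. Both constructions force the algorithm to discover its own variable order. We also show that unrestricted restarts always allow a refutation with polynomially many inferences.

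## 1 Introduction

The conflict resolution algorithm CRA [8] repairs an assignment one variable at a time and derives a Fourier-Motzkin resolvent only when a repair is impossible. It never makes a redundant inference, and it can be exponentially faster than Fourier-Motzkin elimination. Its authors hoped that good strategies would make it competitive with the simplex and interior point methods. They identified three parameters: conflict selection, value selection and the variable order. Their implementation resolves conflicts of *maximal overlap* and uses a *random* order, and they expected considerable gains from an order adapted to the input.

A bad example for one heuristic leaves open the possibility that the next one is polynomial. Our results exclude whole classes of heuristics, including those with unlimited computing power. Both concern CRA as defined in [8], with a static order and no restarts, started from the zero assignment. For every $m$ we construct two systems of size polynomial in $m$.

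- On the first, for all but a fraction $2^{-m}$ of the orders, every run makes at least $2^m$ inferences. Thus no conflict or value selection makes CRA polynomial under a random order (Theorem 1).
- On the second, for every order, every run that uses maximal overlap makes at least $2^m$ inferences. Thus no ordering heuristic and no value selection makes this version of CRA polynomial (Theorem 2).

The difficulty is that the order is chosen after the system. We therefore include copies of a hard subsystem for all orders, and make the algorithm itself find out which order it is using and switch on the matching copy. We do not settle the case in which the order and the conflicts are both chosen freely.

Section 2 recalls the algorithm. Section 3 gives a system that is hard for one order, and Section 4 treats random orders. Sections 5–7 prove the bound for all orders. Section 8 shows that restarts remove the obstruction, and Section 9 discusses related work.

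## 2 Preliminaries

A *constraint* is a rational linear inequality $q\ge0$, taken up to a positive factor. The variables are totally ordered, and we speak of earlier and later variables. The *level* of a constraint is its last variable. Under an assignment $\sigma$, a constraint of level $v$ gives a numerical lower or upper bound on $v$.

A *conflict* is a pair of constraints of level $v$ whose lower bound exceeds their upper bound. Its *resolvent* is the positive combination of the pair that cancels $v$. A conflict has *maximal overlap* if it consists of a greatest lower bound and a least upper bound. Ties may be broken arbitrarily.

At each step CRA takes the lowest level $v$ at which $\sigma$ violates a constraint. We say that the run is *at* that level. It applies one of two rules.

- **CR.** If level $v$ has a conflict, choose one and add its resolvent.
- **AR.** Otherwise, change $\sigma(v)$ to any value that satisfies all constraints of level $v$.

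The run ends when $\sigma$ is a solution or a false constraint without variables is derived. This describes Algorithm 1 of [8], by Lemmas 3 and 6 there. A constraint just derived by CR is violated, and no other constraint at or below its level is violated. Hence the next step is at its level.

Runs start from the zero assignment unless stated otherwise. Translating the variables transfers our lower bounds to any other starting point fixed in advance.

The *box constraints* for $v$ are $0\le v\le1$. A *literal* is $v$ or $\neg v=1-v$. A *clause* says that a sum of literals on distinct variables is at least 1. It is *unit* if all its literals except the last have value 0.

**Lemma 1.** *Suppose that level $v$ consists of the box constraints, clauses whose other literals have values in $\{0,1\}$, and constraints whose bounds are no stronger than the box. Then every conflict consists of two unit clauses with opposite literals on $v$. If they share no other variable, their resolvent is their propositional resolvent. If $\sigma(v)\in\{0,1\}$, an AR-inference at this level flips $v$.*

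*Proof.* A unit clause gives $v\ge1$ or $v\le0$. Every other lower bound is at most 0, and every other upper bound is at least 1. This gives the claims about conflicts and AR. Adding the two clauses gives the claim about the resolvent. ❑

## 3 A Counter

The system $K_m$ has variables $a_0,\dots,a_m$ and $s_{k,i}$ for $0\le i\le k\le m$. It contains their box constraints and, for each $k$, the clauses expressing

$$s_{k,0}=a_0,\qquad s_{k,i}=s_{k,i-1}\oplus a_i\quad(1\le i\le k),\qquad \neg s_{k,k}.$$

Each equation is encoded by one *defining clause* for every assignment that violates it. Call $s_{k,0},\dots,s_{k,k}$, in this order, *chain $k$*. The variable order is

$$a_0,\dots,a_m,\ \text{chain } m,\ \text{chain } m-1,\ \dots,\ \text{chain } 0 .$$

**Lemma 2.** *From any 0/1 assignment with $a_0=1$, every run on $K_m$ makes at least $2^m$ CR-inferences and ends with a solution.*

*Proof.* Let $\beta_k=a_0\oplus\dots\oplus a_k$, and let $\beta$ be the binary number $\beta_0\beta_1\dots\beta_m$. Initially $\beta\ge2^m$.

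A *$(k,i)$-clause* excludes one assignment of odd parity to $s_{k,i},a_{i+1},\dots,a_k$. A *$k$-clause* excludes one assignment of odd parity to $a_0,\dots,a_k$. The input clause $\neg s_{k,k}$ is a $(k,k)$-clause. We show inductively that all values remain in $\{0,1\}$, all derived constraints have these forms, and each change of an $a$-variable decreases $\beta$ by exactly 1.

At level $s_{k,i}$, exactly one defining clause and at most one $(k,i)$-clause are unit. By Lemma 1 these two form the only possible conflict. They share only $s_{k,i}$. Their resolvent is a $(k,i-1)$-clause, or a $k$-clause if $i=0$.

A new $(k,i-1)$-clause conflicts with the unit defining clause at its level, since the latter is satisfied. Thus a conflict in chain $k$ continues downwards until it derives the $k$-clause excluding the current values of $a_0,\dots,a_k$. At most one $k$-clause is unit, so $a_k$ is flipped.

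Just before this flip, $\beta_k=1$. The earlier chains $m,\dots,k+1$ are satisfied, so $\beta_{k+1}=\dots=\beta_m=0$. The flip complements $\beta_k,\dots,\beta_m$, which decreases $\beta$ by 1. The new $k$-clause excludes only assignments whose $\beta$ is at least the old value, so it is never violated again. Hence $a$-variables change in no other way.

The zero assignment solves $K_m$, and a 0/1 solution must have $\beta=0$. The run therefore makes at least $2^m$ flips, each directly after a CR-inference. ❑

*Example 1.* For $m=2$, a run starting with $a_0a_1a_2=110$ visits $010$, $011$, $001$ and $000$. The values of $\beta$ are $4,3,2,1,0$. ❑

## 4 Random Orders

**Theorem 1.** *For every $m\ge1$ one can construct, in time polynomial in $m$, a satisfiable system with the following property. For all but a fraction $2^{-m}$ of the variable orders, every run from the zero assignment makes at least $2^m$ CR-inferences, whichever conflicts and values it selects.*

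We first build a system that needs only a coarse condition on the order. Let $c_1,\dots,c_h$ be the variables of $K_m$ in their order. Take five *tiers* of variables:

$$g;\qquad p_1,\dots,p_h;\qquad r_{k,i}\ (1\le k,i\le h);\qquad z_1,\dots,z_h;\qquad u .$$

Write $p=p_1+\dots+p_h$. The system $R_m$ contains the box constraints for $g$, $p_i$ and $z_i$, together with

$$z_i+p_i+2g\ge2,\tag{1}$$

$$r_{k,i}\ge k-p-h(1-p_i),\qquad r_{k,i}\ge p-k+1-hp_i,\tag{2}$$

$$u+g\ge1,\qquad -u\ge0 .\tag{3}$$

For every clause of $K_m$ and every injective substitution $c_k\mapsto z_{\iota(k)}$ of its variables, it also contains

$$(\text{sum of the substituted literals})+\sum_k r_{k,\iota(k)}+2(1-g)\ge1,\tag{4}$$

where $k$ ranges over the indices occurring in the clause.

**Lemma 3.** *If each tier precedes the next, every run on $R_m$ makes at least $2^m$ CR-inferences and ends with a solution.*

*Proof.* The levels $r_{k,i}$ have only lower bounds, so they have no conflicts and their values never decrease. While $g=0$, the constraints (4) give lower bounds at most $-1$ and upper bounds at least 2.

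When the run first reaches $z_i$, constraint (1) gives the lower bound 2. The only conflict is with $z_i\le1$, and its resolvent is $p_i+2g\ge1$. So $p_i$ is set to 1, the constraints (2) are repaired, and $z_i$ is set to 1. In this way the $p_i$ become 1 one at a time, in the order of the $z_i$.

Let $z_i$ be the $j$-th variable of its tier. The first bound in (2) is positive exactly when $p_i=1$ and $p<k$. This happens at some time if and only if $j<k$. The second bound is positive exactly when $p_i=0$ and $p\ge k$. This happens at some time if and only if $j>k$. The bounds are integers. Hence, when the run reaches $u$, we have $r_{k,i}=0$ for $k=j$ and $r_{k,i}\ge1$ otherwise.

The conflict in (3) now sets $g$ to 1. Substitute the values of the first three tiers. The constraints (4) that send each $c_k$ to the $k$-th $z$-variable become the clauses of $K_m$. The other constraints at these levels are no stronger than the box, and all $z_i$ equal 1. Lemmas 1 and 2 describe the rest of the run. Every clause it derives contains a $z$-variable, so the substituted values never change. ❑

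*Proof of Theorem 1.* Let $R_m$ have $n$ variables and put $d=2n^2$. Replace each variable in tier $j=0,\dots,4$ by a sum of $d^j$ fresh variables. All input and derived constraints are expressions in these sums, so only the last variable of each sum ever changes. Every run is therefore a run on $R_m$, with the sums ordered by their last variables.

In a random order, a given sum of tier $j$ comes after a given sum of tier $j+1$ with probability $1/(d+1)$. By the union bound, Lemma 3 applies with probability at least $1/2$.

Take $m$ disjoint copies of this system. Their relative orders are independent, so Lemma 3 applies to some copy with probability at least $1-2^{-m}$. The union is satisfiable. Hence the steps of any run at the levels of that copy form a complete run on it. ❑

## 5 Installing the Counter

In the proof for all orders, clauses will reach their proper levels one at a time, and only at moments when they are violated. The next lemma assembles the counter under this restriction.

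**Lemma 4.** *There are ordered variables $y_1,\dots,y_\ell$, with $\ell=O(m^2)$, and clauses $D_1,\dots,D_T$ of at most four literals, with $T\le2\ell$, that have the following property. Start with the box constraints and the all-ones assignment. Add the clauses in turn, running CRA to completion after each addition. Then each $D_s$ is violated by the current 0/1 assignment when it is added, and adding $D_T$ causes at least $2^m$ CR-inferences.*

*Proof.* The variables are some *keys*, then a *switch* $e_C$ for each clause $C\ne\neg s_{0,0}$ of $K_m$, and then the variables of $K_m$ in their order.

To *set* a false literal $\lambda$ on a switch or counter variable, take a fresh key $g$. Add $\neg g\vee\lambda$, and then add $\neg g$. The first addition flips the variable of $\lambda$. The second flips $g$, which satisfies both clauses permanently.

For each $C\ne\neg s_{0,0}$ do the following:

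1. Set the variables of $C$ so that $C$ is false, and set $e_C$ to 0.
2. Add $C\vee e_C$, which flips the last variable of $C$.
3. Set $e_C$ to 1.

Next set $a_0=a_1=1$ and all other $a_i$ to 0, and give each $s_{k,i}$ the value required by its defining clauses. This satisfies all of $K_m$ except $\neg s_{0,0}$. Set all switches to 0.

For each clause added so far, flipping its last variable satisfies every clause present. By Lemma 1 this flip is the only inference made. Finally add $D_T=\neg s_{0,0}$. Substituting the values of the keys and switches leaves $K_m$ with $a_0=1$, so Lemma 2 applies.

There are $O(m^2)$ keys. Each key accounts for two clauses and each switch for one, so $T\le2\ell$. ❑

## 6 A System That Is Hard for Every Order

**Theorem 2.** *For every $m\ge1$ one can construct, in time polynomial in $m$, a system $S_m$ with the following property. For every variable order, every run from the zero assignment that resolves conflicts of maximal overlap makes at least $2^m$ CR-inferences, whichever values it selects and however it breaks ties.*

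We define $S_m$ here and prove the theorem in Section 7.

All constraints except the box constraints will contain every variable, so they lie at the top level in every order. There, maximal overlap acts as an interpreter: it picks the most urgent *rule* of a program and passes it to the lower levels. The program finds $\ell$ variables whose relative order it has recorded, and then supplies the clauses of Lemma 4 on them.

Put $\nu=(\ell+3)^2$. A *block* of variables consists of *candidates* $z_1,\dots,z_\nu$ and the *flags* and *probes* introduced below. Its program has stages $0,\dots,\omega$:

- a start stage;
- rounds $k=1,\dots,\ell+1$, where round $k$ has one test stage, then $k+1$ discard stages, then one inspection stage for each candidate;
- a final stage.

A rule has a linear polynomial $b$, its *body*, and a set $G$ of flags, its *guards*. It is *enabled* if all its guards equal 1, and it then asks for $b\le0$. Each stage has its own flags and probes. Every rule of a stage $\tau\ge1$ comes in one copy for each flag of stage $\tau-1$, with that flag as a guard. Any further guards are listed explicitly.

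**Start.** There is one flag $f$ and one rule, with body $1-f$.

**Test in round $k$.** There is one flag $f$. The bodies are

$$2\Big(\theta_k-\sum_i z_i\Big)\qquad\text{and}\qquad 1-f,$$

where $\theta_k$ is $k$ plus the number of discard stages in earlier rounds.

**Discard.** There are flags $f_1,\dots,f_\nu$. The bodies are

$$\nu(1-z_i)+i(1-f_i)\qquad(1\le i\le\nu).$$

**Inspection of $z_i$.** There are flags $\mathit{yes}$ and $\mathit{no}$, a probe $t$, and four kinds of rule.

| Rule | Body |
|---|---|
| skip | $9(1-\mathit{no})$ |
| read | $6+2z_i-9t$ |
| zero | $5(1-t)+2(1-\mathit{no})$ |
| one | $(1-t)+5(1-\mathit{yes})$ |

The skip rule has one further guard, and there is a copy for each choice of it. This guard is the flag $f_i$ of an earlier discard stage or the flag $\mathit{yes}$ of an earlier inspection of $z_i$. The probe lets a flag record the value of $z_i$ without restricting $z_i$ afterwards.

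**Final stage.** For each $s\le T$ and each injective substitution of candidates for the variables of $D_s$, there is a rule with body

$$(T+1-s)\,(1-\text{sum of the substituted literals}).$$

For each substitution $y_j\mapsto z_i$ that it uses, the rule has as a further guard the flag $\mathit{yes}$ of the inspection of $z_i$ in round $\ell+1-j$.

The system $S_m$ has two disjoint blocks with identical programs. Let $N\ge2\nu$ be the total number of variables and put $\Lambda=4N$. The *urgency* of a rule of stage $\tau$ is

$$V=\Lambda^\tau b-\Lambda^{\omega+1}\sum_{g\in G}(1-g).$$

For a block $X$ put $P_X=3\sum_{v\in X}v+\sum_{v\notin X}v$. The system consists of all box constraints and, for each rule of each block $X$, the two *twins*

$$V\le P_X,\qquad V\le-P_X .$$

There are $O(m^6)$ stages, $O(m^8)$ variables and polynomially many rules. The coefficients have $O(\omega\log N)$ bits. So $S_m$ can be constructed in polynomial time.

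## 7 Proof of the Lower Bound for All Orders

Fix an order and a run that uses maximal overlap. Let $x$ be the last variable, $B$ the block containing it, and $A$ the other block. AR-inferences respect the box constraints, so $\sigma$ always lies in $[0,1]^N$.

Every coefficient of a variable in an urgency is $-1$ or an integer multiple of $\Lambda$. Hence no variable cancels in a twin, and all twins have level $x$, the *top level*. Every body is at most $2\nu\le N$ on the box. A rule with a guard equal to 0 therefore has $V\le-3N$, and both its twins are satisfied.

**Lemma 5.** *Suppose the run is at the top level and $\sigma$ is zero on $B$. Suppose that in $A$ one flag of each stage before $\tau$ is 1 and all other flags are 0, and that $\sigma=0$ if $\tau=0$. Suppose an enabled rule of $A$ of stage $\tau$ has body at least 1 and strictly larger than the bodies of the other enabled rules of that stage. Then the next inference derives $V\le0$ for this rule.*

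*Proof.* Let $\alpha$ be the sum of the values in $A$. The rule has $V\ge\Lambda^\tau\ge3\alpha+1$. Rules of earlier stages have urgency at most $N\Lambda^{\tau-1}$, and rules of later stages are not enabled. So it is the unique most urgent rule of $A$.

Its twins give the bounds

$$x\ge V-3\alpha\ge1,\qquad x\le-V-3\alpha\le-(1+\alpha).$$

The other rules of $A$ give strictly weaker bounds on both sides. The twins of the start rule of $B$ give a lower bound at most $1/3$ and an upper bound at least $-(1+\alpha)/2$; this includes the case where $x$ is its flag. All remaining constraints of level $x$ are satisfied by $x=0$. So maximal overlap selects the twins of our rule, and their resolvent is $V\le0$. ❑

In this situation we say that the rule is *issued*. From now on all rules belong to $A$. The constraints derived below contain only variables of issued rules, so $B$ stays zero. In particular the start rule of $B$ stays violated, and the run returns to the top level whenever the lower levels are satisfied.

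At the end of each stage except the final one, we will declare one flag, and possibly one candidate or probe, to be *fixed*. The *residue* of a constraint is obtained by substituting 1 for the fixed variables.

- A constraint $q\ge0$ is *regular* if fixed flags have nonpositive coefficients in $q$ and other fixed variables have nonnegative coefficients.
- A constraint is *inert* if its residue holds strictly throughout the box.

An inert constraint stays inert when more variables are fixed. If its level is not fixed, its bound is strictly weaker than the box bound, so maximal overlap never selects it.

We maintain the following invariant.

> **(F)** Every fixed variable $v$ has value 1. If $v$ is a flag, exactly one derived constraint $W_v$ of level $v$ is a lower bound. It contains only fixed variables, has residue $0\ge0$, and is regular apart from its coefficient of $v$. If $v$ is not a flag, no derived constraint of level $v$ is an upper bound, and we let $W_v$ be $1-v\ge0$.

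**Lemma 6.** *Suppose (F) holds and the run has just derived a regular constraint whose residue contains a variable. Then, after zero or more further CR-inferences, the latest derived constraint is regular, has the same residue, and has a level that is not fixed. These inferences preserve (F).*

*Proof.* Suppose the level $v$ of the new constraint is fixed. It is the only violated constraint at that level. By regularity it gives an upper bound below 1 if $v$ is a flag, and a lower bound above 1 otherwise. By (F) the unique tightest opposite bound is $W_v$. The resolvent is regular, has the same residue, and has a lower level. Repeat the argument. A regular constraint is never a bound of the kind restricted by (F). ❑

The constraints passed on the way are satisfied whenever the last one is, and they have higher levels. They therefore cause no further steps. Thus we may follow the run on residues, ignoring the fixed levels. Every rule issued below is regular, as can be read from its body and guards.

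**Lemma 7.** *Suppose (F) holds and a rule with body $a(1-w)+c(1-f)$ has just been issued, where $a\ge0$ and $c>0$. Suppose the flag $f$ is 0 and occurs in no earlier derived constraint. If $a>0$, suppose that $w$ is not fixed and has no negative coefficient in any derived constraint; if $a=0$, omit $w$. Then the run returns to the top level with $f=w=1$ and nothing else changed. Fixing $f$ and $w$ preserves (F), and the new constraints then contain only fixed variables.*

*Proof.* The residue is $aw+cf\ge a+c$. If $a=0$, it sets $f$ to 1.

Otherwise let $v'$ be the earlier and $v$ the later of $w,f$. The only upper bounds at these levels are box constraints. If $\sigma(v')<1$, the lower bound on $v$ exceeds 1. The run then derives $v'\ge1$ and sets $v'$ to 1. Now the lower bound on $v$ is 1, so $v$ is set to 1 unless it already has that value.

Raising $f$ and $w$ violates no older constraint below the top level. Exactly one new constraint has level $f$, and it has the properties required of $W_f$. ❑

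We call a candidate *discarded* if it is fixed, *named* if one of its $\mathit{yes}$ flags is 1, and *unused* otherwise. The number of discard stages plus the number of rounds is $(\ell+1)(\ell+6)/2\le\nu$, so there will always be enough unused candidates. In the next lemma the final stage counts as round $\ell+2$.

**Lemma 8.** *For $1\le k\le\ell+2$, the run reaches the top level at the start of round $k$ in a state with these properties.*

1. *(F) holds, and exactly one flag of each earlier stage is fixed. Every variable that is neither fixed nor a named candidate is 0.*
2. *Each earlier discard stage discarded one candidate, and each earlier round named one. The candidate named in round $j$ is the $j$-th last of the candidates not discarded.*
3. *Every derived constraint is inert or contains only fixed variables. Unused candidates have no negative coefficients in derived constraints.*
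4. *The candidates named before round $k-1$ have value 1.*

*Proof.* By Lemmas 5 and 7 the start rule is issued and its flag becomes fixed. This gives the case $k=1$. Assume the claim for some $k\le\ell+1$, and let $w$ be the last unused candidate. We follow round $k$, using Lemma 5 at each visit to the top level.

*Test.* The candidates sum to at most $\theta_k-1$. So the first body is at least 2, and its rule is issued. The residue says that the candidates not discarded sum to at least $k$.

If there is a named candidate, the residue gives the last one a lower bound of at least 2. By property 3 the tightest upper bound is the box bound. The resolvent removes this candidate from the sum and lowers the right-hand side by 1. The same happens at each of the $k-1$ named candidates.

The resulting constraint says that the unused candidates sum to at least 1, and it sets $w$ to 1. On the way back up, each named candidate has the lower bound 1 and so ends with value 1. The first body is now 0. The second rule is issued, and Lemma 7 fixes the flag.

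*Discards.* All candidates now have values in $\{0,1\}$. The body for $z_i$ is $\nu+i$ if $z_i=0$, and $i$ otherwise. So each stage issues the rule of the zero candidate of largest index. This candidate is unused and earlier than $w$. Lemma 7 fixes it together with its flag.

After $k+1$ stages, $\theta_k+1$ candidates are discarded, so the first test rule is inert. The constraints derived from it are positive combinations of it with box constraints and constraints $W_v$. Hence they are inert too.

*Inspections.* If $z_i$ is discarded or named, exactly one copy of the skip rule is enabled. Its body is 9, while the other bodies are at most 8. It is issued, and $\mathit{no}$ becomes fixed.

If $z_i$ is unused and differs from $w$, the bodies of read, zero and one are $6,7,6$. The zero rule is issued, and $\mathit{no}$ and $t$ become fixed.

If $z_i=w$, these bodies are $8,7,6$. The read rule is issued, with residue $9t\ge6+2w$. There are two cases.

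- If $t$ is later than $w$, then $t$ receives a value in $[8/9,1]$.
- If $w$ is later, it gets the upper bound $-3$. The older derived constraints of level $w$ are inert, so the conflict is resolved with $w\ge0$, giving $9t\ge6$. Then $t$ receives a value in $[2/3,1]$. The upper bound on $w$ is now nonnegative, and $w$ is lowered if necessary without a conflict.

In both cases only $t$ and $w$ can change, and $t\ge2/3$. The body of read is now at most 0, that of zero is at most $11/3$, and that of one is at least 5. So the one rule is issued, and Lemma 7 fixes $\mathit{yes}$ and $t$. This names $w$. It also makes the read rule and the constraints derived from it inert, because $9>6+2w$ on the box.

The only candidate lowered or given a negative coefficient in this round is $w$. Properties 1–4 therefore hold for $k+1$. ❑

*Proof of Theorem 2.* Apply Lemma 8 with $k=\ell+2$. For $1\le j\le\ell$, let $y_j$ be the candidate named in round $\ell+1-j$. Then $y_1,\dots,y_\ell$ are in increasing order and all have value 1. Their levels contain only box constraints and inert constraints. For each $s$, exactly one rule of the final stage is enabled, and its residue is $D_s$ on these variables.

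Suppose the run is at the top level, the values of the $y_j$ lie in $\{0,1\}$, the clauses $D_1,\dots,D_{s-1}$ hold, and $D_s$ is violated. The rule for $D_s$ has body $T+1-s$. The rules for earlier clauses have bodies at most 0, and those for later clauses at most $T-s$. By Lemma 5 the rule for $D_s$ is issued.

These rules are regular, and resolvents of regular constraints are regular. By Lemma 6 and induction on $s$, the steps at the levels $y_1,\dots,y_\ell$, read on residues, are those of the process in Lemma 4. Hence $D_1,\dots,D_T$ are issued in turn, and at least $2^m$ CR-inferences follow. ❑

The restriction to maximal overlap is necessary for this particular system. In the twin $1-f\le-P_A$ of the start rule, the variables can be cancelled one after another against their lower box bounds. A run that selects these conflicts refutes $S_m$ with $N$ inferences.

## 8 Restarts

The proofs above use the fact that a variable keeps its value until a constraint of its level is violated. A *restart* replaces $\sigma$ by an arbitrary assignment and keeps all constraints. With such restarts Theorem 2 fails, whatever the conflict selection rule.

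**Theorem 3.** *Let $S$ be an unsatisfiable system of $M$ constraints in $n$ variables. Fix any order and any conflict selection rule. If a restart is allowed before each inference, the assignments can be chosen so that $S$ is refuted with $O(n^3\log(n+M))$ CR-inferences.*

*Proof.* We use the centerpoint theorem [14]. Every nonempty finite $Q\subset\mathbb Q^n$ has a point in its convex hull such that every closed half-space containing this point contains at least $|Q|/(n+1)$ points of $Q$. These points form a rational polytope, so one of them is rational.

Let $v$ be the lowest level such that the current constraints of levels up to $v$ are unsatisfiable. Let $H$ consist of the constraints below $v$ and all resolvents of pairs at level $v$. For each set of at most $n$ constraints of $H$ that can hold simultaneously with equality, choose a rational point where they do. This gives at most $(|H|+1)^n$ points. Every satisfiable subset of $H$ has one of them on a minimal face of its solution set.

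While the constraints below $v$ are satisfiable, let $Q$ be the set of chosen points that satisfy them, and restart at a centerpoint of $Q$. This assignment satisfies all levels below $v$, so there is a conflict at $v$. Any resolvent of such a conflict lies in $H$ and is violated by the centerpoint. It therefore removes at least a fraction $1/(n+1)$ of $Q$.

After $O(n^2\log(|H|+1))$ inferences the constraints below $v$ are unsatisfiable, and we repeat with a lower level. There are at most $n$ such phases. The total number $t$ of inferences thus satisfies $t=O(n^3\log(M+t))$, which gives the claim. ❑

This theorem counts inferences. It does not bound the cost of finding the assignments or the length of the coefficients.

## 9 Related Work

Heuristics for conflict resolution were compared experimentally in [8, 9]. The same inference is used in the model-constructing procedures of [3, 11, 12]; our theorems concern CRA only. The closest lower bound we know is due to Cheung [2], who showed that the related bound propagation algorithm [10] is exponential in the worst case. We know of no earlier superpolynomial bound for CRA under a random order or under all orders.

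The counter of Section 3 traverses a Gray code, in the tradition of the examples of Klee and Minty [7] and Murty [13] for pivoting methods. Here the parity chains also prevent derived constraints from shortening the traversal. Disser and Skutella [4] make the simplex method carry out a computation during its run, and Vinyals [15] builds formulas with short proofs that mislead common decision heuristics of SAT solvers. Theorem 2 is in the spirit of both.

Guarding a copy of each constraint for each placement of its variables is a known way to obtain proof-size bounds for all orders [5, 6]. In those arguments the guards are assigned by a restriction applied to a completed proof. A restriction of a run of CRA need not be a run, so our constructions make the algorithm assign the guards itself. Theorem 3 adapts the centerpoint cutting method; see [1].

## 10 Conclusions

From a prescribed start and without restarts, conflict resolution with maximal overlap cannot be made polynomial by any static order or value selection. Under a random order it cannot be made polynomial by any conflict or value selection. A polynomial strategy for the unmodified algorithm from such a start would therefore have to replace both the conflict rule and the ordering rule of the original implementation. Whether such a strategy exists remains open, as do the corresponding questions for dynamic orders and for initial assignments computed from the input.
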